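\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{property}[theorem]{Property}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\mo}{\mathscr{P}}
\newcommand{\Qi}{\mathscr{Q}}
\newcommand{\Sc}{\mathscr{S}}
\newcommand{\Sn}{\mathfrak{S}_n}
\newcommand{\e}{\varepsilon}

\title{The best Le Cam approximation of a small variance diffusion by schemes with $n$ drift evaluations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
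\maketitle

\begin{abstract}
Consider a scalar diffusion on a fixed time interval, with unknown drift in a Lipschitz ball and known diffusion coefficient $\e\sigma(\cdot)$, where $0<\e\le1$ and $\sigma$ is Lipschitz, bounded and bounded away from zero. Its Euler scheme evaluates the drift $n$ times, and is known to be asymptotically equivalent to it when $\e\to0$ and $n\e\to\infty$. We determine how far this can be improved by an arbitrary randomized scheme with $n$ drift evaluations, all other computation being free. The smallest Le Cam distance $D_n(\e)$ to the continuously observed diffusion falls from nearly one to nearly zero when $n$ is of order $\e^{-2/3}$. When $n\e^{2/3}\to\infty$, lower and upper bounds with the same leading constant give $\log D_n(\e)\sim n\log(\e^{-1}n^{-3/2}+n^{-1})$.
\end{abstract}

\section{Introduction}
Inference for a dynamical system perturbed by a small noise is often carried out on a numerical scheme in place of the system itself. It is natural to ask how faithful such a substitute can be for a given number of evaluations of the unknown coefficient. We study this question for
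\begin{equation}\label{eq:y}
dy_t=f(y_t)dt+\e\sigma(y_t)dW_t,\quad t\in[0,T],\quad y_0=w,
\end{equation}
where $W$ is a standard Brownian motion, $T$ and $w$ are fixed, and $\e\in(0,1]$ is known. For a given $M>0$, the drift ranges over
$$\F_M=\big\{f:\R\to\R:\ |f(0)|\le M,\ |f(x)-f(x')|\le M|x-x'|\ \ \forall x,x'\big\}.$$
The function $\sigma$ is known, and we assume throughout:

\smallskip
(H1) $\sigma$ is $M$-Lipschitz and $0<\sigma_0\le\sigma(\cdot)\le\sigma_1<\infty$.
\smallskip

The usual substitute for \eqref{eq:y} is the Euler scheme
\begin{equation}\label{eq:Z}
Z_0=w,\quad Z_i=Z_{i-1}+\tfrac Tn f(Z_{i-1})+\e\sqrt{\tfrac Tn}\,\sigma(Z_{i-1})\xi_i,\quad i=1,\dots,n,
\end{equation}
driven by independent standard Gaussian variables. Milstein and Nussbaum \cite{NM}, for constant $\sigma$, and Mariucci \cite{M}, under (H1), compare \eqref{eq:y} and \eqref{eq:Z} in the Le Cam distance $\Delta$. They obtain asymptotic equivalence when $\e\to0$ and $n\e\to\infty$, with polynomial bounds on $\Delta$.

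Our aim is to find the limit of such results when \eqref{eq:Z} may be replaced by any procedure that evaluates $f$ at most $n$ times. This covers explicit Runge--Kutta methods, adaptive or random grids, and rejection methods. Only evaluations of $f$ are counted. Let $D_n(\e)$ be the smallest Le Cam distance between such a scheme and the continuous observation of \eqref{eq:y}, and put
\begin{equation}\label{eq:rho}
\rho=\rho_n(\e)=\frac1{\e n^{3/2}}+\frac1n .
\end{equation}
We prove that, as soon as $\rho$ is below a constant,
$$c\rho\le D_n(\e)^{1/n}\le C\rho\log^4(1/\rho).$$
We also prove that $D_n(\e)\to1$ if $\e\to0$ with $n\le c\e^{-2/3}$. Thus a change of scheme can relax the condition $n\e\to\infty$ to $n\ge C\e^{-2/3}$, and no scheme can improve on this order.

For the lower bound we perturb a constant drift by $n+1$ bumps with random signs. A scheme misses at least one bump, so its output is independent of the product of the signs. The diffusion path does carry information on this product, and we bound that information from below. For the upper bound we first correct steps with frozen drift by rejection. This gives an exact scheme with a random cost. The main difficulty is that each correction uses three evaluations, while the lower bound charges only one for each factor $\rho$. We therefore expand the contribution of the expensive runs into signed terms that can be estimated more cheaply, and add these terms back on the runs that needed no correction.

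Section 2 describes the closest earlier work. The results are stated and discussed in Section 3 and proved in Section 4. The Appendix recalls the notions from Le Cam's theory that we use.

\section{Existing literature}
Three lines of work bear on our question. We indicate what each provides and what we borrow from it.

\begin{itemize}
\item \emph{Asymptotic equivalence with the Euler scheme}, \cite{NM,GL,M}: For $\sigma\equiv1$ and the class $\F_M$, the distance between \eqref{eq:y} and \eqref{eq:Z} is bounded in \cite{NM} by a multiple of
$$(n\e)^{-1}+n^{-1/2}=\sqrt n\,\rho .$$
Genon-Catalot and Lar\'edo \cite{GL} treat a nonconstant diffusion coefficient at a fixed noise level, by random time changes. Our setting is that of \cite{M}, where the bound $O((n\e)^{-1}+(n^{-1}+\e)^{1/4})$ is stated. These are upper bounds for one particular scheme, and our proofs do not use them. For matching bounds on the Le Cam distance in another nonparametric problem, see \cite{RS}.

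\item \emph{Exact and high-accuracy simulation}, \cite{BR,BPR,CCDR,CCRZ,BJL}: Rejection on path space, with a Poisson number of tests, goes back to Beskos and Roberts \cite{BR} and Beskos, Papaspiliopoulos and Roberts \cite{BPR}. Their algorithms use the derivative and a primitive of the drift. We use the Poisson device in the form given by Chen, Chewi, Daskalakis and Rakhlin \cite{CCDR}, which needs only a bounded unbiased estimator of the log-density.

The construction closest to our Section \ref{sec:exact} is that of Chen, Chewi, Rakhlin and Zhang \cite[Section 3]{CCRZ}. They correct an exponential Euler step for the underdamped Langevin diffusion, using a discretized and clipped estimator of the Girsanov exponent. The cost is polylogarithmic in the accuracy. Their restriction on the step is cubic, like our condition \eqref{eq:adm}. Blanchet, Jin and Liu \cite{BJL} simulate multivariate diffusions exactly from queries alone, with expected work linear in the horizon and a matching lower bound. So neither exactness nor a very fast decay of the error is new in itself. Our concern is the optimal joint dependence on $n$ and $\e$.

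\item \emph{Randomized integration and differential equations}, \cite{B,HM}: With $n$ evaluations of a Lipschitz function, the optimal randomized error is of order $n^{-3/2}$, both for its integral (Bakhvalov \cite{B}) and for the associated initial value problem (Heinrich and Milla \cite{HM}). Equating this error with $\e$ gives $n=\e^{-2/3}$. Our lower bound for the discretely observed model is a variant of this classical argument. It gives no information once $n\e^{2/3}$ is large. In that range we use parity, a standard device of query complexity, which Berry et al.\ \cite{BCCKS} applied to the precision of Hamiltonian simulation.
\end{itemize}

\section{Main results}
Let $P_f$ be the law of \eqref{eq:y} on $C[0,T]$, and let $\mo=\{P_f,\ f\in\F_M\}$ be the corresponding experiment. For $k\ge1$, let $\Qi^k$ be the experiment of observing $(y_{T/k},y_{2T/k},\dots,y_T)$.

A \emph{scheme} knows $\e,\sigma,w,T,M$ and receives a random seed, uniform on $[0,1]$. It asks for values $f(x_1),f(x_2),\dots$ one at a time. The next site, the decision to stop and the final output are Borel functions of the seed and of the values received so far. The output lies in a Polish space, and the scheme must stop almost surely for every $f\in\F_M$. Its \emph{cost} is the number of values asked for.

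We identify a scheme with the experiment $\Sc=\{A_f,\ f\in\F_M\}$, where $A_f$ is the law of its output. Let $\Sn$ be the set of schemes whose cost never exceeds $n$. It contains \eqref{eq:Z}. Define
$$D_n(\e)=\inf_{\Sc\in\Sn}\Delta(\Sc,\mo).$$
The letters $c,C$ denote positive constants that depend only on $M,T,w,\sigma_0,\sigma_1$ and may change from line to line. We write $\delta$ for the deficiency.

\begin{theorem}\label{teo1}
Assume (H1). There are $c,C>0$ such that, for all $n\ge1$ and $\e\in(0,1]$ with $\rho=\rho_n(\e)\le c$,
$$(c\rho)^n\le D_n(\e)\le\big(C\rho\log^4(1/\rho)\big)^n .$$
\end{theorem}

\begin{theorem}\label{teo2}
Assume (H1). There are $c,C>0$ such that the following hold for all $\e\in(0,1]$.
\begin{enumerate}[(i)]
\item There is a scheme which, for every $f\in\F_M$, has output law exactly $P_f$ and expected cost at most $C\e^{-2/3}$.
\item If $1\le n\le c\e^{-2/3}$, then every $\Sc\in\Sn$ satisfies
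$$\delta(\Sc,\mo)\ge1-C\exp(-c\e^{-2/3})\qquad\text{and}\qquad\delta(\Sc,\Qi^k)\ge\tfrac12\quad\forall k\ge1 .$$
\end{enumerate}
\end{theorem}

\begin{remark}
The order in (i) is optimal. An exact scheme with expected cost at most $\bar n$, interrupted after $n$ evaluations, has error at most $\bar n/n$ in total variation. By (ii), $\bar n\ge\frac12\lfloor c\e^{-2/3}\rfloor$.
\end{remark}

Since $\rho\le(n\e^{2/3})^{-3/2}+(n\e^{2/3})^{-1}$, the two theorems give the following.

\begin{corollary}
Assume (H1). If $\e\to0$ and $n\le c\e^{-2/3}$, then $D_n(\e)\to1$. If $n\ge C\e^{-2/3}$, then $D_n(\e)\le2^{-n}$. Along any sequence with $\e\in(0,1]$ and $n\e^{2/3}\to\infty$,
$$\log D_n(\e)\sim n\log\rho_n(\e).$$
In particular, $D_n(\e)=n^{-n+o(n)}$ for fixed $\e$.
\end{corollary}

\subsection{Discussion}
The main contribution is Theorem \ref{teo1}. We know of no earlier result that identifies the leading constant in the exponent of the best total variation error for a nonparametric class of diffusions.

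The number $\rho$ is the signal-to-noise ratio of a single bump. A path moving at speed $v$ crosses about $n$ bumps of width and height $v/n$, and spends a time of order $1/n$ in each. The ratio is then $v/(\e n^{3/2})$. The typical speed, of order one, gives the first term of \eqref{eq:rho}. The second term comes from paths with speed $\e\sqrt n$. These have probability about $e^{-Cn}$, which is not negligible at the accuracy considered here. The two regimes meet at $\e=n^{-1/2}$.

Reading a simulated path at the grid times shows that $\inf_{\Sn}\Delta(\Sc,\Qi^k)\le D_n(\e)$. Hence $\e^{-2/3}$ is also the critical order for every discretely observed model. Reproducing the law of the whole path takes no more evaluations, up to a constant, than reproducing the law of $y_T$.

Our schemes draw paths from laws that are known but may be costly to sample, so we make no claim about running time. The upper bounds concern these schemes, and do not weaken the condition $n\e\to\infty$ for \eqref{eq:Z} itself. We do not know whether the factor $\log^4(1/\rho)$ can be removed.

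\section{Proofs}
The upper bounds use three ways of building a path step by step:
\begin{enumerate}[($\mathscr M_1$)]
\item the \emph{exact run}, in which a proposed step is accepted or rejected by tossing coins whose bias depends on $f$;
\item the \emph{fair run}, which is the same procedure with fair coins;
\item the \emph{coinless chain}, in which each step is conditioned on tossing no coin.
\end{enumerate}
Section \ref{sec:exact} constructs $\mathscr M_1$. In the proof of Theorem \ref{teo1}, $\mathscr M_2$ serves as a reference measure and $\mathscr M_3$ carries the signed correction. Section \ref{sec:bumps} introduces the drifts used in all the lower bounds.

We write $\|\mu\|_1$ for the total mass of $|\mu|$, so that $\|P-P'\|_{TV}=\frac12\|P-P'\|_1$. We often use the exponential inequality: if $Y$ is a continuous local martingale with $Y_0=0$ and bracket at most $v$, then
\begin{equation}\label{eq:exp}
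\p\big(\sup\nolimits_t|Y_t|\ge u\sqrt v\big)\le2e^{-u^2/2},\quad u>0 .
\end{equation}

\subsection{Correcting a step with frozen drift}\label{sec:exact}
Fix $s\in(0,1]$. Call a triple $(x,a,h)$ \emph{admissible} if
\begin{equation}\label{eq:adm}
0<h\le s,\qquad|a|h^{3/2}\le\e s .
\end{equation}
Let $Q$ be the law on $C[0,h]$ of the solution of $dX_t=a\,dt+\e\sigma(X_t)dW_t$, $X_0=x$. Let $f\in\F_M$ satisfy $f(x)=a$, and put $g=f-a$. By Girsanov's theorem, the law of the same equation with drift $f$ is $e^\Lambda Q$, where
$$\Lambda=\int_0^hg(X_t)dH_t-\frac12\int_0^hg^2(X_t)d\langle H\rangle_t,\qquad H_t=\int_0^t\frac{dX_u-a\,du}{\e^2\sigma^2(X_u)} .$$
The next lemma estimates $\Lambda$ by dyadic chaining in space. The level of the chain is drawn at random, as in unbiased multilevel Monte Carlo \cite{RG}.

\begin{lemma}\label{lem:V}
There is a constant $\gamma\in(0,1]$ and, for each admissible triple, a functional $V>0$ of the path, not depending on $f$, with the following properties.
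\begin{enumerate}[(a)]
\item $\E_Qe^{tV}\le1+ts/\gamma$ for $0\le t\le\gamma/s$.
\item Let $B=2^{J/2}$, with $J\ge0$ an integer. Given the path, one can generate a variable $\hat\theta'$ with one evaluation of $f$, and a variable $\hat\theta''$ with two, such that
$$|\hat\theta'|\le B/2,\qquad|\hat\theta''|\le1/(2B).$$
For $Q$-almost every path, their means $\theta',\theta''$ satisfy $\theta'+\theta''=\theta:=\Lambda/V$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\ell=|a|h+\e\sqrt h$. Under $Q$ the process $H$ is a martingale, and \eqref{eq:adm} gives
\begin{equation}\label{eq:br}
\ell^2\langle H\rangle_h\le\ell^2h/(\e\sigma_0)^2\le4s^2/\sigma_0^2 .
\end{equation}
For $j\ge0$ let $\mathbb G_j=x+\ell2^{-j}\mathbb Z$, and let $\pi_j$ be rounding down to $\mathbb G_j$. For $p\in\mathbb G_j$ set
$$I_j(p)=\int_0^h\I\{\pi_jX_t=p\}\,dH_t .$$
These integrals are limits in probability of Riemann sums, so we may take versions that are jointly Borel in the path and the triple. Define
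$$R=1+\frac{\max_t|X_t-x|}\ell,\quad\Gamma=\sup_{j\ge0}2^{-j/2}\ell\sum_{p\in\mathbb G_j}|I_j(p)|,\quad V=6MR\Gamma+\frac{4M^2R^2s^2}{\sigma_0^2}.$$
Almost surely, $I_j(p)=0$ whenever $|p-x|>\ell R$.

(a) Let $u\ge1$. By \eqref{eq:exp}, $R\le2+\sigma_1u$ outside an event of probability $2e^{-u^2/2}$. At most $C2^ju$ points of $\mathbb G_j$ lie within $\ell(2+\sigma_1u)$ of $x$. For any choice of signs on these points, $\ell\sum\pm I_j(p)$ is the terminal value of a martingale whose bracket is bounded by \eqref{eq:br}, because the indicators are disjoint. The maximum over the signs is $\ell\sum|I_j(p)|$, summed over these points. By a union bound, it exceeds $C's2^{j/2}u$ with probability at most
$$2\cdot2^{C2^ju}\exp\big(-C'^2\sigma_0^22^ju^2/8\big)\le\exp(-2^ju^2),$$
if the constant $C'$ is large enough. Summing over $j$ gives $Q(V>Csu^2)\le4e^{-u^2/2}$. Hence $\E_Qe^{\gamma V/s}\le2$ for a small constant $\gamma$, and (a) follows by convexity in $t$.

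(b) As $j\to\infty$, $\int g(\pi_jX_t)dH_t=\sum_pg(p)I_j(p)$ converges in $L^2(Q)$ to $\int g(X_t)dH_t$. Since $\pi_{j-1}\pi_j=\pi_{j-1}$, telescoping gives $\Lambda=\Lambda'+\Lambda''$, with
\begin{align*}
\Lambda'&=\sum_{p\in\mathbb G_J}g(p)I_J(p)-\frac12\int_0^hg^2(X_t)d\langle H\rangle_t,\\
\Lambda''&=\sum_{j>J}\sum_{p\in\mathbb G_j}\big(f(p)-f(\pi_{j-1}p)\big)I_j(p).
\end{align*}
Every nonzero term has a bound that is known without evaluating $f$, because
$$|g(p)|\le M\ell R,\qquad g^2(X_t)\le(M\ell R)^2,\qquad|f(p)-f(\pi_{j-1}p)|\le M\ell2^{-j}.$$
For $\Lambda'$ these bounds add up to at most $MRB\Gamma+2M^2R^2s^2/\sigma_0^2\le BV/2$. For $\Lambda''$ they add up to at most $M\Gamma\sum_{j>J}2^{-j/2}\le3M\Gamma/B\le V/(2B)$.

To obtain $\hat\theta'$, draw one term of $\Lambda'$ (a point $p$ or a time $t$) with probability proportional to its bound. Evaluate it, divide it by its bound, and multiply by the total of the bounds divided by $V$. The same procedure applied to $\Lambda''$ gives $\hat\theta''$.
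\end{proof}

For $J=0$ we have $|\hat\theta'+\hat\theta''|\le1$. Thus $|\theta|\le1$, and three evaluations suffice to produce a sign $\zeta\in\{-1,1\}$ with mean $\theta$. We call such a sign a \emph{coin}.

From now on $s\le\gamma/8$. Put $z_*=\gamma/(4s)\ge2$ and $\mathcal Z=\E_Qe^V\in[1,9/8]$. An \emph{attempt} consists of the following operations:
\begin{itemize}
\item draw a proposal $X$ from $\mathcal Z^{-1}e^VQ$;
\item draw a Poisson number $\kappa$ with mean $2V(X)$;
\item toss $\kappa$ independent coins with mean $\theta(X)$, and accept $X$ if they all equal $1$.
\end{itemize}
Given $X$, the acceptance probability is $e^{-V(1-\theta)}=e^{\Lambda-V}$. So an attempt succeeds with probability $1/\mathcal Z$, and an accepted proposal has law $e^\Lambda Q$. By Lemma \ref{lem:V}(a),
\begin{equation}\label{eq:kappa}
\E\big[z_*^\kappa\,\I\{\kappa\ge1\}\big]=\mathcal Z^{-1}\E_Q\big[e^{-V}(e^{2z_*V}-1)\big]\le\tfrac12 .
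\end{equation}

The \emph{exact run} starts from $w$ at time $0$. At time $t<T$ and position $x$ it makes one \emph{step}. It evaluates $a=f(x)$, sets
$$h=\min\big\{s,\ (\e s/|a|)^{2/3},\ T-t\big\},$$
repeats independent attempts until one succeeds, and appends the accepted piece to the path. For a given $f$, the number $m$ of steps and the triples used are functions of the final path $\omega$.

\begin{prop}\label{prop:exact}
The output of the exact run has law $P_f$, and its expected cost is at most $4\E_{P_f}m$. Moreover, for $u\ge1$,
\begin{equation}\label{eq:m}
P_f\Big(m>C\big(s^{-1}+(\e s)^{-2/3}+(u/s)^{2/3}\big)\Big)\le2e^{-u^2/2}.
\end{equation}
\end{prop}

\begin{proof}
Apply the same rule for $h$ to the solution $y$ of \eqref{eq:y}. This cuts $y$ at stopping times. By the strong Markov property, the pieces of $y$ have the same joint law as the accepted pieces. Every step except the last satisfies $1/h\le1/s+(|a|/(\e s))^{2/3}$. Multiplying by $h$ and summing,
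$$m\le1+T/s+T\big(M(1+\|y\|_\infty)/(\e s)\big)^{2/3}.$$
In particular the run ends. Gronwall's lemma and \eqref{eq:exp} give $\|y\|_\infty\le C(1+\e u)$ with probability at least $1-2e^{-u^2/2}$, which proves \eqref{eq:m}. Finally, $\E\kappa\le1/2$ by \eqref{eq:kappa}. By Wald's identity a step tosses on average at most $\mathcal Z/2\le1$ coins, whatever the past. Its conditional expected cost is therefore at most $4$.
\end{proof}

\subsection{Drifts with hidden signs}\label{sec:bumps}
Put $b=M/2$. For an integer $N$ and a speed $v\in[b,b+\e\sqrt N]$, define
$$d=\frac{vT}{2N},\qquad\mathcal C_j=\big[w+(j-1)d,\ w+jd\big),\qquad\psi_j(x)=M\,\mathrm{dist}(x,\R\setminus\mathcal C_j),\quad1\le j\le N .$$
We always take $N$ larger than a suitable constant, so that $d\le1/4$ and $0\le\psi_j\le Md/2\le b/4$. For $\eta\in\{-1,0,1\}^N$, the drift $f_\eta=b+\sum_j\eta_j\psi_j$ then belongs to $\F_M$ and takes values in $[3b/4,5b/4]$. Fix Borel versions of
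$$S_j=\int_0^T\psi_j(y_t)\frac{dy_t-b\,dt}{\e^2\sigma^2(y_t)},\qquad U_j=\int_0^T\frac{\psi_j^2(y_t)}{\e^2\sigma^2(y_t)}dt .$$
We write $P_b$ and $P_v$ for the laws with constant drifts $b$ and $v$. Since the cells $\mathcal C_j$ are disjoint,
\begin{equation}\label{eq:lr}
\frac{dP_{f_\eta}}{dP_b}=\prod_j\exp\big(\eta_jS_j-\tfrac12\eta_j^2U_j\big).
\end{equation}

\begin{property}\label{hidden}
Let $\mathcal A\subset\{1,\dots,N\}$. Let $\eta_j$, $j\in\mathcal A$, be independent uniform signs, and let $\eta_j=0$ otherwise. Run a scheme of $\Sn$ on $f_\eta$. Call $j\in\mathcal A$ \emph{hidden} if no evaluation site falls in $\mathcal C_j$. At least $|\mathcal A|-n$ indices are hidden. Given the seed, the set of hidden indices and the other signs, the output is determined and the hidden signs are independent and uniform.
\end{property}

\begin{proof}
Each site lies in at most one cell. For a fixed seed, changing the hidden signs changes none of the values received, and hence changes nothing in the run.
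\end{proof}

The next lemma shows that each $S_j$ is of order $\rho_N(\e)$ with probability bounded below, once the path is made to move fast enough. The drift $v$ is auxiliary and need not belong to $\F_M$.

\begin{lemma}\label{lem:S}
Let $v=b+\e\sqrt N$ and
$$\lambda=\frac d{\e\sqrt N}=\frac T2\Big(\frac b{\e N^{3/2}}+\frac1N\Big).$$
There are constants $c_1>0$ and $N_0$ such that $P_v(|S_j|\ge c_1\lambda)\ge c_1$ for all $N\ge N_0$, $\e\in(0,1]$ and $j\le N$.
\end{lemma}

\begin{proof}
All expectations are for the diffusion with drift $v$, continued to $[0,\infty)$. Its Green function is expressed through the scale function and the speed measure (see \cite[Section 5.5]{KS}). From any starting point, the expected occupation density at $x$ is at most
$$\frac2{\e^2\sigma^2(x)}\int_x^\infty\exp\Big(-\int_x^{x'}\frac{2v\,du}{\e^2\sigma^2(u)}\Big)dx'\le\frac{\sigma_1^2}{\sigma_0^2v}.$$
So the total time $\tau_j$ spent in $\mathcal C_j$ has mean at most $Cd/v\le C/N$ from any starting point. The Markov property then gives $\E\tau_j^2\le2(C/N)^2$.

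Write $S_j=S_j'+S_j''$, where $S_j'$ is the terminal value of a martingale with bracket $U_j$, and
$$S_j''=(v-b)\int_0^T\frac{\psi_j(y_t)}{\e^2\sigma^2(y_t)}dt .$$
We have $U_j\le C\lambda^2N\tau_j$ and $0\le S_j''\le C\lambda N\tau_j$. With the Burkholder--Davis--Gundy inequality, this yields
\begin{equation}\label{eq:mom}
\E S_j'^4\le C\lambda^4,\qquad\E S_j^2\le C\lambda^2 .
\end{equation}

We next bound $\E U_j$ from below. By Chebyshev's inequality,
$$P_v\big(y_{3T/4}<w+vT/2\big)\le C\e^2/v^2\le C/N\le1/2 .$$
So, with probability at least $1/2$, the path hits the centre of $\mathcal C_j$ before time $3T/4$. Consider the time interval of length $c'/N$ that follows, where $c'\le T/16$. The drift moves the path by at most $d/8$ during this interval. Since $d\ge\e T/(2\sqrt N)$, Doob's inequality shows that the martingale part moves it by more than $d/8$ with conditional probability at most $256\sigma_1^2c'/T^2$. This is at most $1/2$ for a small constant $c'$. Hence, with probability at least $1/4$, we have $\psi_j(y_t)\ge Md/4$ during a time $c'/N$. It follows that $\E S_j'^2=\E U_j\ge c\lambda^2$.

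By H\"older's inequality and \eqref{eq:mom}, $\E|S_j'|\ge(\E S_j'^2)^{3/2}(\E S_j'^4)^{-1/2}\ge c\lambda$. Since $S_j''\ge0$ and $\E S_j''=\E S_j$, we also have $\E|S_j'|\le\E|S_j|+\E S_j''\le2\E|S_j|$. Thus $\E|S_j|\ge c\lambda$. The Paley--Zygmund inequality and \eqref{eq:mom} conclude the proof.
\end{proof}

\subsection{Proof of Theorem \ref{teo1}}
By \eqref{eq:red} in the Appendix, it suffices to study $\sup_f\|A_f-P_f\|_{TV}$ for schemes that output a path. Step 1 proves the lower bound, and Steps 2--5 prove the upper bound. Throughout, $\rho$ is smaller than a suitable constant. In particular $n\ge1/\rho$ is large.

\medskip
\textbf{Step 1.} Take $N=\lceil4/c_1\rceil n$ and $v$ as in Lemma \ref{lem:S}, so that $c\rho\le\lambda\le C\rho$. Under $P_v$, the number of indices with $|S_j|\ge c_1\lambda$ is at most $N$ and has mean at least $c_1N$. With probability at least $c_1/2$, it is therefore at least $c_1N/2\ge n+1$. Call this event $E$. By the Cauchy--Schwarz inequality,
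$$P_v(E)^2\le P_b(E)\,\E_{P_b}\Big(\frac{dP_v}{dP_b}\Big)^2\le P_b(E)\,e^{NT/\sigma_0^2}.$$
There are at most $2^N$ sets of indices. So some fixed set $\mathcal A$ with $|\mathcal A|=n+1$ satisfies
\begin{equation}\label{eq:A}
P_b\big(|S_j|\ge c_1\lambda\ \ \forall j\in\mathcal A\big)\ge e^{-Cn}.
\end{equation}

Let $\eta$ be random as in Property \ref{hidden}, and put $\chi(\eta)=\prod_{j\in\mathcal A}\eta_j$. For any scheme of $\Sn$ at least one index is hidden, so the signed measure $\E_\eta[\chi(\eta)A_{f_\eta}]$ vanishes. By \eqref{eq:lr}, the signed measure $\E_\eta[\chi(\eta)P_{f_\eta}]$ has density
$$\prod_{j\in\mathcal A}e^{-U_j/2}\sinh S_j$$
with respect to $P_b$. On every path, $\sum_jU_j\le Cd^2/\e^2=CN\lambda^2\le Cn$. Using $|\sinh x|\ge|x|$ and \eqref{eq:A}, we obtain
$$2\sup_f\|A_f-P_f\|_{TV}\ge\big\|\E_\eta[\chi(\eta)P_{f_\eta}]\big\|_1\ge e^{-Cn}(c_1\lambda)^{n+1}.$$
Since $\lambda\ge c\rho$ and $\rho\ge1/n\ge2^{-n}$, the lower bound follows.

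\medskip
\textbf{Step 2.} We choose the parameters for the upper bound. With a large constant $C_0$, put
$$L=\log(1/\rho),\quad q=\lfloor n/L\rfloor,\quad n'=n-2q,\quad s=C_0\rho L^2,\quad z=\frac{z_*}{4L^2}=\frac\gamma{16sL^2}.$$
Choose $B=2^{J/2}$ in $(z/200,z/100]$. Recall that $n\ge e^L$. For small $\rho$ we thus have
$$s\le\gamma/8,\qquad\frac n{2L}\le q\le\frac n5,\qquad2\le B\le\frac1\rho,\qquad\frac1B\le C\rho L^4 .$$

For a path $\omega$, let $V_1,\dots,V_m$ be the values of $V$ on its successive pieces, and let $\bar V$ be their sum. Set
$$G=\{m\le q,\ z\bar V\le q\}.$$
We claim that
\begin{equation}\label{eq:G}
P_f(G^c)\le2\rho^n .
\end{equation}
Apply \eqref{eq:m} with $u=2\sqrt{nL}$. Since $\rho\ge1/n$ and $\e\rho\ge n^{-3/2}$,
$$s^{-1}\le\frac n{C_0L^2},\qquad(\e s)^{-2/3}\le\frac n{(C_0L^2)^{2/3}},\qquad(u/s)^{2/3}\le\Big(\frac2{C_0}\Big)^{2/3}\frac nL .$$
So $P_f(m>q)\le2e^{-2nL}\le\rho^n$ if $C_0$ is large enough. Next, $\Lambda\le V$. Under $P_f$, the conditional expectation of $e^{z_*V_i}$ given the earlier pieces is therefore at most $\E_Qe^{(z_*+1)V}\le2$. Markov's inequality gives
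$$P_f(m\le q,\ z\bar V>q)\le2^qe^{-4L^2q}\le e^{-2L^2q}\le\rho^n,$$
and \eqref{eq:G} follows.

From now on every run is stopped after at most $q$ steps. If time $T$ has not been reached, its result $\omega$ is a symbol $\dagger\notin G$. Under the law $\p$ of the stopped exact run, the law of $\omega$ agrees with $P_f$ on $G$.

\medskip
\textbf{Step 3.} We expand the contribution of the runs that toss many coins. The \emph{history} of a run is the list of all its proposals, Poisson numbers and coins, including those of rejected attempts. Let $\zeta_1,\dots,\zeta_K$ be all the coins. Let $\theta_i$ be the value of $\theta$ for the proposal on which $\zeta_i$ is tossed.

Let $\bar\p$ be the law of the fair run, in which all coins have mean zero, and let $\bar P_f$ be the law of its result. The accepted pieces of the fair run have law $Q$. On histories,
$$\frac{d\p}{d\bar\p}=\prod_{i\le K}(1+\zeta_i\theta_i).$$
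Consequently,
\begin{equation}\label{eq:r}
\p(\omega\in\cdot\cap G,\ K>q)=r\bar P_f,\qquad r(\omega)=\I_G(\omega)\,\bar\E\Big[\I\{K>q\}\prod_{i\le K}(1+\zeta_i\theta_i)\,\Big|\,\omega\Big].
\end{equation}

Under $\bar\p$, the conditional law of the history given $\omega\ne\dagger$ is explicit. The steps are independent. In step $i$, the accepted attempt has a Poisson number of coins with mean $V_i$, all equal to $1$. Independently, the list of rejected attempts has a law determined by the triple of the step. This conditional law depends on $f$ only through its values at the $m$ starting points of the steps.

A rejected attempt has $\kappa\ge1$. By \eqref{eq:kappa}, the number of coins in the rejected attempts of one step has generating function at most $\sum_{l\ge0}2^{-l}=2$ at the point $z\le z_*$. On $G$ we thus have $\bar\E[z^K|\omega]\le2^me^{z\bar V}\le6^q$, whence
\begin{equation}\label{eq:K}
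\bar\p(K=k\,|\,\omega)\le6^qz^{-k},\qquad k\ge0,\ \omega\in G .
\end{equation}

Now split $\theta_i=\theta_i'+\theta_i''$ by Lemma \ref{lem:V}(b), with the value of $B$ chosen in Step 2. Then
$$\prod_{i\le K}(1+\zeta_i\theta_i)=\sum_{F\subset\{1,\dots,K\}}\Pi_F,\qquad\Pi_F=\prod_{i\notin F}(1+\zeta_i\theta_i')\prod_{i\in F}\zeta_i\theta_i'' .$$
Since $|\theta_i'|\le|\theta_i|+|\theta_i''|\le2$, we have $|\Pi_F|\le3^KB^{-|F|}$. Define $\tilde r$ as $r$ in \eqref{eq:r}, keeping only the terms with $K+|F|\le n'$. Each discarded term is at most $3^KB^{K-n'}$ in absolute value, and there are at most $2^K$ of them. By \eqref{eq:K},
\begin{equation}\label{eq:trunc}
|r-\tilde r|\le6^qB^{-n'}\sum_{k\ge0}(6B/z)^k\le2\cdot6^qB^{-n'} .
\end{equation}

\medskip
\textbf{Step 4.} We show that $\tilde r$ can be estimated within the budget.

\begin{lemma}\label{lem:r}
Given $\omega\in G$ and the triples of its steps, one can generate, with at most $n'$ evaluations, a variable $\hat r$ with mean $\tilde r(\omega)$ and $|\hat r|\le\frac12(6/50)^q$.
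\end{lemma}

\begin{proof}
By \eqref{eq:K} and $2B/z\le1/50$,
$$\mathcal N:=\bar\E\big[\I\{q<K\le n'\}(2B)^K\,\big|\,\omega\big]\le6^q\sum_{k>q}50^{-k}\le\tfrac12(6/50)^q .$$
Draw a history from the law with density $\mathcal N^{-1}\I\{q<K\le n'\}(2B)^K$ with respect to $\bar\p(\cdot\,|\,\omega)$. This needs no evaluation. Then draw $F$ uniformly among the subsets of $\{1,\dots,K\}$.

If $K+|F|>n'$, put $\hat r=0$. Otherwise, replace each $\theta_i'$ and $\theta_i''$ in $\Pi_F$ by an independent estimator from Lemma \ref{lem:V}(b). This takes $(K-|F|)+2|F|\le n'$ evaluations. The result $\hat\Pi_F$ has mean $\Pi_F$, and $|\hat\Pi_F|\le(1+B/2)^K\le B^K$. Put $\hat r=\mathcal NB^{-K}\hat\Pi_F$, so that $|\hat r|\le\mathcal N$. In the mean of $\hat r$, the weight $(2B)^K$ cancels the factor $B^{-K}$ and the probability $2^{-K}$ of $F$. What remains is $\tilde r(\omega)$.
\end{proof}

\textbf{Step 5.} It remains to add the signed measure $\tilde r\bar P_f$ to the output law. A step tosses no coin exactly when its first attempt has $\kappa=0$. By Jensen's inequality, this has probability
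$$p_0=\mathcal Z^{-1}\E_Qe^{-V}\ge\mathcal Z^{-2}\ge1/2 .$$
The accepted piece then has law $e^{-V}Q/\E_Qe^{-V}$. Let $\nu_f$ be the law of the result of the coinless chain, which draws each of its at most $q$ pieces from this law. A sample from $\nu_f$ costs at most $q$ evaluations. If $Q_i$ is the law $Q$ of step $i$, then on $G$
$$\phi(\omega):=\frac{d\bar P_f}{d\nu_f}(\omega)=\prod_{i\le m}e^{V_i}\E_{Q_i}e^{-V}\le e^{\bar V}\le e^q .$$

In the exact run, give each step that tosses no coin a \emph{mark} with probability $1/(2p_0)$, where $p_0$ is computed for that step. If the run has $m<q$ steps, add $q-m$ dummy steps, each marked with probability $1/2$. Let $\Omega_0$ be the event that all $q$ steps are marked. Each step is marked with probability exactly $1/2$, whatever the past, so
\begin{equation}\label{eq:marks}
\p(\Omega_0,\ \omega\in\cdot)=2^{-q}\nu_f .
\end{equation}
Our scheme performs the stopped exact run with its marks, and chooses its output as follows.
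\begin{enumerate}[(1)]
\item If a $(q+1)$-th coin is needed, it abandons the run and outputs a fresh sample from $\nu_f$.
\item If the run ends and $\Omega_0$ fails, it outputs $\omega$.
\item If $\Omega_0$ holds, it outputs $\omega$ with probability $\frac12+2^q\phi(\omega)\hat r$, and a fresh sample from $\nu_f$ otherwise. Here $\hat r$ comes from Lemma \ref{lem:r}, and the second term is taken to be zero if $\omega\notin G$.
\end{enumerate}
The rule in (3) is legitimate, since $2^q\phi|\hat r|\le\frac12(12e/50)^q\le\frac12$. Both $\phi(\omega)$ and membership of $G$ are determined by the values already received. The cost is at most $q+3q+q\le n$ in cases (1) and (2), and at most $q+n'+q=n$ in case (3). So the scheme belongs to $\Sn$.

By \eqref{eq:marks}, case (2) contributes $\p(\omega\in\cdot,K\le q)-2^{-q}\nu_f$ to the output law. Keeping $\omega$ in case (3) contributes $2^{-q-1}\nu_f+\tilde r\bar P_f$. The fresh samples contribute a multiple of $\nu_f$. Hence, for some real number $\alpha$,
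$$A_f=\p(\omega\in\cdot,\ K\le q)+\tilde r\bar P_f+\alpha\nu_f .$$
By \eqref{eq:r}, the measure $\p(\omega\in\cdot,K\le q)+r\bar P_f$ agrees with $P_f$ on $G$, and it has mass at most $P_f(G^c)$ outside $G$. With \eqref{eq:G} and \eqref{eq:trunc}, this gives
$$A_f-P_f=\mu+\alpha\nu_f,\qquad\|\mu\|_1\le4\rho^n+2\cdot6^qB^{-n'} .$$
Since $A_f-P_f$ has total mass zero, $|\alpha|\le\|\mu\|_1$. Therefore $\|A_f-P_f\|_{TV}\le\|\mu\|_1$. Replacing $\dagger$ by a fixed path does not increase this distance. Finally, $B^{2q}\le e^{2Lq}\le e^{2n}$, so $B^{-n'}\le(C\rho L^4)^n$. The upper bound follows, uniformly over $\F_M$. \qed

\subsection{Proof of Theorem \ref{teo2}}
\textbf{Step 1.} Take $s=\gamma/8$ in Proposition \ref{prop:exact}. Integrating \eqref{eq:m} gives $\E_{P_f}m\le C\e^{-2/3}$, which proves (i).

For (ii), we use Section \ref{sec:bumps} with $v=b$, with $\eta$ uniform on $\{-1,1\}^N$, and with $N=\lfloor c_2\e^{-2/3}\rfloor$. The small constant $c_2\le1$ is fixed below. We then take the constant $c$ of the statement much smaller than $c_2$. The assumption $1\le n\le c\e^{-2/3}$ ensures that $n\le N/4$ and that $N$ exceeds any prescribed constant. A Markov kernel can be absorbed in the scheme (see the Appendix), so it suffices to bound total variation distances from below.

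\medskip
\textbf{Step 2.} We first treat $\mo$. Let $Y_t=\e\int_0^t\sigma(y_u)dW_u$ and $\tau=T/(20N)$. Let $E$ be the event that $\sup_t|Y_t|\le bT/16$ and that $|Y_t-Y_{t'}|\le d/8$ whenever $|t-t'|\le\tau$. Apply \eqref{eq:exp} on $[0,T]$ and on the intervals $[i\tau,(i+2)\tau]\cap[0,T]$. Since $\e^2N^3\le1$,
$$P_{f_\eta}(E^c)\le CN\exp\big(-c/(N\e^2)\big)\le Ce^{-N}.$$
Recall that $3b/4\le f_\eta\le5b/4$. On $E$ we have $y_{3T/4}\ge w+bT/2$, so the centre of every cell is hit before time $3T/4$. The path then stays within $5b\tau/4+d/8=d/4$ of that centre for a time $\tau$. If $c_2$ is small enough, it follows that on $E$
$$U_j\ge\frac{(Md/4)^2\tau}{\e^2\sigma_1^2}\ge\frac c{\e^2N^3}\ge8\qquad\forall j\le N .$$

Let $\mathcal D_\eta$ be the set of paths for which $\eta_jS_j\le0$ holds for fewer than $N/4$ indices. Fix $\mathcal A$ with $|\mathcal A|\ge N/4$. Under $P_{f_\eta}$, we have $\sum_{j\in\mathcal A}\eta_jS_j=\Xi_T+\langle\Xi\rangle_T$, where $\Xi$ is a martingale with $\langle\Xi\rangle_T=\sum_{j\in\mathcal A}U_j$. If $E$ holds and this sum is nonpositive, then
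$$\exp\big(-\Xi_T-\tfrac12\langle\Xi\rangle_T\big)\ge\exp\big(\tfrac12\langle\Xi\rangle_T\big)\ge e^N .$$
By Markov's inequality this has probability at most $e^{-N}$. A union bound over $\mathcal A$ gives
$$P_{f_\eta}(\mathcal D_\eta)\ge1-(2/e)^N-Ce^{-N}.$$

For a path produced by a scheme of $\Sn$, at least $3N/4$ indices are hidden. By Property \ref{hidden}, each of them satisfies $\eta_jS_j\le0$ with conditional probability at least $1/2$, independently of the others. Hoeffding's inequality gives $\E_\eta A_{f_\eta}(\mathcal D_\eta)\le e^{-N/24}$. Comparing the two bounds proves the first inequality of (ii).

\medskip
\textbf{Step 3.} We now treat $\Qi^k$, using only the last observation $y_T$. Let $x^\eta$ solve $\dot x=f_\eta(x)$, $x_0=w$. It crosses $\mathcal C_j$ in time $t_{\eta_j}$, where
$$t_{\pm1}=\int_{\mathcal C_1}\frac{dx}{b\pm\psi_1(x)} .$$
It leaves the last cell by time $2T/3$, and then moves at speed $b$. Therefore
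$$x_T^\eta=x_*+\beta\sum_j\eta_j,\qquad\beta=\frac b2(t_{-1}-t_1)\ge\frac1b\int\psi_1=\frac{d^2}2,$$
where $x_*$ does not depend on $\eta$. By Gronwall's lemma, $\E_{P_{f_\eta}}|y_T-x_T^\eta|\le C_1\e$, with $C_1=\sigma_1\sqrt Te^{MT}$. So $|y_T-x_T^\eta|\le4C_1\e$ with probability at least $3/4$.

A number produced by a scheme of $\Sn$ is this close to $x_T^\eta$ only if the sum of the hidden signs falls in a certain interval of length $8C_1\e/\beta\le C\e N^2$. This interval is fixed under the conditioning of Property \ref{hidden}. A sum of at least $3N/4$ uniform signs takes each value with probability at most $C/\sqrt N$. The probability in question is thus at most
$$C(1+\e N^2)/\sqrt N\le C\big(N^{-1/2}+c_2^{3/2}\big)\le1/4,$$
for $c_2$ small and $N$ large. Hence $\delta(\Sc,\Qi^k)\ge3/4-1/4=1/2$. \qed

\appendix
\section{Background on Le Cam's theory}
Let $\mo_i=\{P_{i,f},\ f\in\F_M\}$, $i=1,2$, be experiments on Polish spaces, and write $\|P-P'\|_{TV}=\sup_E|P(E)-P'(E)|$. The deficiency and the Le Cam distance are
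$$\delta(\mo_1,\mo_2)=\inf_{\mathcal K}\sup_f\|\mathcal KP_{1,f}-P_{2,f}\|_{TV},\qquad\Delta(\mo_1,\mo_2)=\max\{\delta(\mo_1,\mo_2),\delta(\mo_2,\mo_1)\},$$
where $\mathcal K$ ranges over Markov kernels. For losses with values in $[0,1]$, the distance $\Delta$ bounds the change in attainable risk when one experiment replaces the other.

Le Cam \cite{LC} allows more general transitions than kernels. For dominated experiments on Polish spaces the two definitions agree (see \cite{N}). Our lower bounds use finitely many drifts, so the results hold under either definition.

A Markov kernel between Polish spaces can be realized as a Borel function of its argument and an independent uniform variable. A scheme followed by a kernel is therefore again a scheme, with the same cost. Also, for two experiments on the same space, $\Delta$ is at most the supremum of the total variation distances. Hence
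\begin{equation}\label{eq:red}
D_n(\e)=\inf_{\Sc\in\Sn}\delta(\Sc,\mo)=\inf\ \sup_{f\in\F_M}\|A_f-P_f\|_{TV},
\end{equation}
where the last infimum is over the schemes of $\Sn$ with output in $C[0,T]$.

\end{document}
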